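\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{The Cost of False Negatives in Embedding Dimension for Pairwise Learning from Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collaborative filtering models are usually trained by comparing positive items with unlabeled items, some of which are false negatives. Debiased losses correct for this and do well in experiments. Yet randomly occurring false negatives do not change the optimal ranking, so it is unclear what the correction gains. We show that it saves embedding dimension, and we determine how much. Suppose that preferences can be ranked perfectly in dimension $d$ with margin $\gamma$. The debiased pairwise loss then needs dimension $d$. In the worst case BPR, InfoNCE and a general class of convex losses need dimension $(1+1/(d\sqrt\gamma))^{\Theta(d)}$, at every fixed false negative rate. Below this dimension, all of their near-minimizers can have AUC close to zero. In particular no function of $d$ suffices: already for $d=60$, the required dimension grows polynomially with the number of items. A gap of $d$ versus $\exp(d^{\Omega(1)})$ persists for BPR with uniform negative sampling, even as the false negative rate tends to zero.
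\end{abstract}

\section{Introduction}
Pairwise learning trains a model to score one example above another. In collaborative filtering its standard forms are Bayesian Personalized Ranking (BPR)~\cite{bpr} and InfoNCE~\cite{cpc}. The score is usually the inner product of a user embedding and an item embedding, as in matrix factorization and LightGCN~\cite{lightgcn}. The embedding dimension is a basic resource, since it sets the cost of storing and serving the model.

Implicit feedback, however, is positive-unlabeled (PU) data. The items that serve as negatives are merely unlabeled, and some of them are items the user would like. Liu, Luo and Wang~\cite{dpl} argue that these false negatives bias the embeddings. Their debiased pairwise loss (DPL) subtracts a term computed from pairs of positives. They show that it approaches a fully supervised objective, and they report better rankings.

Recovering the supervised objective does not by itself explain better rankings. In their sampling model, the density ratio of positives to unlabeled items is an increasing function of the density ratio of positives to negatives~\cite{elkan}. An unrestricted model therefore has the same optimal ranking with or without the correction. A fixed linear model can be misled by label noise~\cite{ls}. An embedding model, though, learns its own features and can be given more dimensions than the preferences require. One might expect a moderate number of extra dimensions to make debiasing unnecessary.

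In this paper we show that this is false. We determine the worst-case dimension that replaces debiasing, up to a constant in the exponent, jointly in the true dimension and the margin. The lower bound holds for every near-minimizer, with both embedding tables chosen freely for the instance. We then show that an exponential gap also arises under the most common training protocol, in which negatives are drawn uniformly from the catalog.

\section{Preliminaries}
This section fixes the model and the class of losses.

\subsection{Notation}
An \emph{instance} consists of finite sets $\mathcal U$ of users and $\mathcal I$ of items, a distribution on $\mathcal U$, and a prior $\tau^+=1-\tau^-\in(0,1)$. Each user $u$ has distributions $p_u^+$ and $p_u^-$ on $\mathcal I$. Their supports are disjoint, and are called the positives and negatives of $u$. As in~\cite{dpl}, unlabeled items are drawn from
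\[
p_u=\tau^+p_u^++\tau^-p_u^- .
\]
A score function of embedding dimension $D$ is a matrix $g\in\R^{\mathcal U\times\mathcal I}$ of rank at most $D$. For a random user $u$ and independent $i\sim p_u^+$, $j\sim p_u^-$, put
\[
\mathrm{err}(g)=\Prob\big(g(u,j)\ge g(u,i)\big).
\]
The AUC is the probability that $g(u,i)>g(u,j)$, with ties counted one half. It is at least $1-\mathrm{err}(g)$. Recall@$K$ is the probability that $i$ is among the $K$ highest scored items of $u$, with ties broken arbitrarily.

An instance is \emph{perfectly ranked in dimension $d$} if some $g$ of rank at most $d$ has $\mathrm{err}(g)=0$. It is \emph{$(d,\gamma)$-separable} if there are unit vectors $e_u,e_i\in\R^d$ with $\langle e_u,e_i\rangle\ge\langle e_u,e_j\rangle+\gamma$ whenever $i$ is a positive and $j$ a negative of $u$.

We call $g$ a \emph{$(D,\zeta)$-minimizer} of a loss if $g$ has rank at most $D$ and its loss is within $\zeta$ of the infimum over all matrices of rank at most $D$. We write $[x]_+=\max(x,0)$.

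\subsection{Bayesian Personalized Ranking and Related Losses}
A training example consists of a user $u$, the scores $a\in\R^M$ of $M\ge1$ draws from $p_u^+$, and the scores $b\in\R^N$ of $N\ge1$ draws from $p_u$. The draws are independent given $u$. A function $\Phi(a,b)$ defines
\[
\Loss_u(g)=\E[\Phi(a,b)\mid u],\qquad \Loss(g)=\E_u\Loss_u(g).
\]

\begin{definition}
A function $\Phi\ge0$ is \emph{admissible} if:
\begin{enumerate}
\item it is differentiable, Lipschitz and symmetric in the coordinates of $a$;
\item it is constant on lines parallel to the all-ones vector $\mathbf 1$ and strictly convex on all other lines;
\item it is nondecreasing in each $b_j$, and $\Phi(a,b)\ge c_\Phi(b_1-a_1)$ for some $c_\Phi>0$.
\end{enumerate}
\end{definition}

Let $\ell(x)=\log(1+e^x)$. BPR is $\Phi=\ell(b_1-a_1)$, and InfoNCE is $\Phi=\log(1+\sum_je^{b_j-a_1})$. Both are admissible, at any temperature. So is the soft hard-negative loss $\ell(\beta^{-1}\log\sum_je^{\beta(b_j-a_1)})$ for $\beta>0$. An admissible loss may depend on $\tau^+$, and it may use additional positives as DPL does.

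\section{Main Results}
\subsection{Sampling Bias}
Splitting the unlabeled draw by its hidden label writes the BPR loss as
\[
\tau^-\E\,\ell\big(g(u,j)-g(u,i)\big)+\tau^+\E\,\ell\big(g(u,i')-g(u,i)\big),
\]
where $i,i'\sim p_u^+$ and $j\sim p_u^-$. The first term asks for positives to score above negatives. The second asks for all positives of a user to score the \emph{same}. This second demand does nothing for ranking, and it can require a far larger rank. The relevant quantity is
\[
D_\star(d,\gamma)=\Big(1+\frac1{d\sqrt\gamma}\Big)^{d}.
\]

\begin{theorem}\label{thm:main}
Fix an admissible $\Phi$, a prior $\tau^+$ and $\epsilon\in(0,1/2)$. There are $c,C,\zeta,\gamma_0>0$ such that the following hold for all $d\ge60$ and $0<\gamma\le\gamma_0$.
\begin{enumerate}
\item[(a)] If $D\ge D_\star^{\,C}$, then on every $(d,\gamma)$-separable instance, every $(D,\zeta)$-minimizer of $\Loss$ has AUC at least $1-\epsilon$.
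\item[(b)] There is a $(d',\gamma)$-separable instance, with $d'\le\min(d,\gamma^{-1/2})$, on which every $(D,\zeta)$-minimizer of $\Loss$ has AUC at most $\epsilon$, for every $D$ with $d'\le D\le D_\star^{\,c}$.
\item[(c)] For $d=60$, the conclusion of (b) holds for all $60\le D\le|\mathcal I|^{1/200}$, and $|\mathcal I|\to\infty$ as $\gamma\to0$.
\end{enumerate}
\end{theorem}

The required dimension is thus $\gamma^{-\Theta(d)}$ when $\gamma\le d^{-3}$. When only the margin is constrained, it is $\exp(\Theta(\gamma^{-1/2}))$. The tolerance $\zeta$ does not depend on $d$ or $\gamma$. So in (b), a model that is even as good as random guessing pays a constant excess loss.

The instances of Theorem~\ref{thm:main} use a sampling distribution $p_u$ that depends on the user. Call an instance \emph{uniform} if users are drawn uniformly, every $p_u$ is uniform on $\mathcal I$, and every $p_u^+$ is uniform on a set of $K=\tau^+|\mathcal I|$ items. Such an instance is simply a binary preference matrix with $K$ ones in each row.

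\begin{theorem}\label{thm:unif}
For every $\epsilon\in(0,1/2)$ there are $c,\zeta>0$ with the following property. For all large $d$ there is a uniform instance, perfectly ranked in dimension $d$ and with $\tau^+\le d^{-c}$, on which every $(D,\zeta\tau^+)$-minimizer of the BPR loss has
\[
\text{Recall@}\lfloor K/\epsilon\rfloor\le\epsilon,
\]
for every $D$ with $d\le D\le\exp(d^{\,c})$.
\end{theorem}

The optimal BPR loss on these instances is $\Theta(\tau^+)$, so the tolerance is a constant relative error.

\subsection{Bias Correction}
Let $\sigma$ be the sigmoid function and $\sigma_{uij}=\sigma(g(u,i)-g(u,j))$. The population form of DPL~\cite{dpl} is
\[
\Loss_{\rm DPL}(g)=-\E_{u,\,i\sim p_u^+}\log\frac{\E_{j\sim p_u}\sigma_{uij}-\tau^+\E_{j\sim p_u^+}\sigma_{uij}}{\tau^-}.
\]
The other side of the comparison follows directly from the identity behind DPL.

\begin{proposition}
Let an instance be perfectly ranked in dimension $d$, and let $D\ge d$. Every $(D,\zeta)$-minimizer of $\Loss_{\rm DPL}$ has AUC at least $1-2\zeta$. If the instance is uniform, every $(D,\zeta\tau^+)$-minimizer has Recall@$K$ at least $1-\sqrt{2\zeta}$.
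\end{proposition}
\begin{proof}
The argument of the logarithm equals $\E_{j\sim p_u^-}\sigma_{uij}$. Scaling up a perfect score function shows that the infimum is $0$. Since $-\log x\ge1-x$, we have $\Loss_{\rm DPL}\ge\mathrm{err}/2$.

In a uniform instance, suppose the top $K$ list of $u$ misses $f_uK$ positives. It then contains $f_uK$ negatives that score at least as high as these positives. Hence $\mathrm{err}\ge\tau^+\E f_u^2\ge\tau^+(\E f_u)^2$.
\end{proof}

\subsection{Construction}\label{sec:con}
Both lower bounds use the following frame. Let $X=(\mathbb S^{n-1})^m$ carry the uniform measure. The \emph{profile} of $x,y\in X$ is
\[
z=(\langle x_1,y_1\rangle,\dots,\langle x_m,y_m\rangle).
\]
Partition $X$ into finitely many \emph{cells} of positive measure, and pick a representative point in each.

We also use a finite set of \emph{tags}. Each ordered pair of tags is either \emph{home} or \emph{away}. We use two tag systems.
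\begin{itemize}
\item \emph{Communities.} The tags are $1,\dots,s$, and $(A,B)$ is home if $A=B$.
\item \emph{Sets.} The tags are the $\nu$-subsets of $\{1,\dots,Z\}$, and $(A,B)$ is home if $A\cap B=\emptyset$. Here $s=\binom{2\nu}{\nu}$.
\end{itemize}
In both systems the home pairs split into \emph{groups} $\{(A_j,B_j)\}_{j=1}^s$ such that $(A_j,B_l)$ is away whenever $j\ne l$. For sets, group the pairs by $A\cup B$.

Users and items are pairs (tag, cell). A random user has a uniform tag and the cell of an independent uniform point. A score matrix $g$ is then a family of step functions $g_{AB}$ on $X\times X$.

A \emph{home draw at $z$} for a user with tag $A$ is made as follows. Pick $x$ uniformly in the user's cell. Pick $y$ uniformly subject to the profile being $z$. Pick $B$ uniformly subject to $(A,B)$ being home, and return the item with tag $B$ and the cell of $y$. Every draw uses a fresh $x$, so draws are independent given the user. For a random user, $(A,B)$ is a uniform home pair independent of $(x,y)$, and each of $x$ and $y$ is uniform on $X$.

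The idea is to use two small sets of positives to constrain the model. Away pairs will be positive. The loss bounds their scores, and this forces the mean home score to be nearly a polynomial in $z$. A light tail of positive profiles then forces that polynomial to be nearly affine where most of the data lie. We arrange that the best affine score ranks this part of the data wrongly.

\section{Theoretical Analysis}
\subsection{Constraints on Low-Rank Scores}
We use a standard fact~\cite{ak}. Every compact set in a space of dimension $D$ contains a \emph{spanner}: at most $D$ points such that every point of the set is a linear combination of them with coefficients in $[-1,1]$. A basis of maximum volume for the span of the set has this property, by Cramer's rule.

A ranking loss does not stop the scores of negatives from going to $-\infty$. The first lemma lets us bound them using positives alone. All embedding maps below are step functions on the cells.

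\begin{lemma}\label{lem:block}
Let $g_{jl}(x,y)=\langle\varphi_j(x),\psi_l(y)\rangle$, where $\varphi_j,\psi_l:X\to\R^D$ and $1\le j,l\le s$. If $\|g_{jl}\|_1\le H$ whenever $j\ne l$, then $\|g_{jj}\|_1\le DH$ for all but at most $D$ indices $j$.
\end{lemma}
\begin{proof}
The set $\mathcal K_l=\{\E_y[\phi(y)\psi_l(y)]:|\phi|\le1\}$ is compact, and
\[
\E_y|\langle e,\psi_l(y)\rangle|=\max_{w\in\mathcal K_l}|\langle e,w\rangle|\qquad(e\in\R^D).
\]
Take a spanner $(w_t)$ of $\bigcup_l\mathcal K_l$, with $w_t\in\mathcal K_{l_t}$. For every $j$ and $e$,
\[
\E_y|\langle e,\psi_j(y)\rangle|\le\sum_t|\langle e,w_t\rangle|\le\sum_t\E_y|\langle e,\psi_{l_t}(y)\rangle| .
\]
If $j$ is none of the $l_t$, put $e=\varphi_j(x)$ and average over $x$.
\end{proof}

Next, an $L_1$ bound makes the mean score nearly polynomial once a few rows and columns are removed. This use of spherical harmonics follows Daniely, Linial and Shalev-Shwartz~\cite{dls}. For $n\ge4$ and an integer $k\ge2n$, put
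\[
\lambda=(2n/k)^{(n-2)/2}.
\]

\begin{lemma}\label{lem:harm}
Let $f$ be a step function on $X\times X$ of rank at most $D$ with $\|f\|_1\le H$, and let $L\ge1$. There are unions of cells $X',Y'$, each of measure at least $1-1/L$, and a polynomial $q$ of degree at most $k$ in each variable, such that for all $z\in[-\frac12,\frac12]^m$,
\[
\big|\E[f\,1_{X'\times Y'}\mid z]-q(z)\big|\le L^2D^2H\lambda .
\]
\end{lemma}
\begin{proof}
Take a spanner $(\psi_t)$ of the $L_1$ unit ball in the row space of $f$. Then $f=\sum_t\varphi_t(x)\psi_t(y)$ with $\|\psi_t\|_1\le1$ and $|\varphi_t(x)|\le\|f(x,\cdot)\|_1$. Put
\[
X'=\{\|f(x,\cdot)\|_1\le LH\},\quad Y'=\{\textstyle\sum_t|\psi_t(y)|\le LD\}.
\]
Markov's inequality gives their measures, and
\begin{equation}\label{eq:nuc}
\sum_t\|\varphi_t1_{X'}\|_2\,\|\psi_t1_{Y'}\|_2\le L^2D^2H .
\end{equation}

We recall two classical formulas~\cite[Ch.~2]{ah}. On $\mathbb S^{n-1}$, averaging over $\{y:\langle x,y\rangle=t\}$ multiplies spherical harmonics of degree $j$ by a polynomial $P_j(t)$ of degree $j$. Moreover
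\[
P_j(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j,
\]
where $\xi$ is one coordinate of a uniform point of $\mathbb S^{n-2}$.

By the first formula, $\E[f1_{X'\times Y'}\mid z]=\sum_{\mathbf j}c_{\mathbf j}\prod_lP_{j_l}(z_l)$. By Cauchy--Schwarz, $\sum|c_{\mathbf j}|$ is at most the left side of~\eqref{eq:nuc}. Let $q$ collect the terms in which all $j_l\le k$. Since $|P_j|\le1$ on $[-1,1]$, it remains to show that $|P_j(t)|\le\lambda$ for $j>k$ and $|t|\le\frac12$.

Put $\alpha=(n-2)/2$. The variable $W=1-\xi^2$ has law $\mathrm{Beta}(\alpha,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\alpha,1)$, because the density ratio is increasing. Therefore
\begin{align*}
|P_j(t)|&\le\E\,(1-\tfrac34W)^{k/2}\le\int_0^\infty\alpha w^{\alpha-1}e^{-3kw/8}\,dw\\
&=\Gamma(\alpha+1)\Big(\frac8{3k}\Big)^\alpha\le\Big(\frac{8\alpha}{3k}\Big)^\alpha\le\lambda .\qedhere
\end{align*}
\end{proof}

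The two lemmas combine as follows. To \emph{erase} an entry is to set it to zero.

\begin{lemma}\label{lem:poly}
In the frame of Section~\ref{sec:con}, let $g$ have rank at most $D$, with $\|g_{AB}\|_1\le H$ for every away pair. Suppose that
\[
s\ge LD\quad\text{and}\quad L^3D^3H\lambda\le1 .
\]
Then there are a matrix $\tilde g$, obtained by erasing entries of $g$, and a polynomial $q$ of degree at most $k$ in each variable, with the following properties. For each $z\in[-\frac12,\frac12]^m$, a home draw at $z$ for a random user hits an erased entry with probability at most $3/L$. Its mean score under $\tilde g$ is within $1/L$ of $q(z)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:block} to each group and erase the exceptional home blocks. They form a fraction at most $D/s\le1/L$. Apply Lemma~\ref{lem:harm}, with the bound $DH$, to each remaining home block, and erase its entries outside $X'\times Y'$. Average the polynomials over all home pairs, using $0$ for the exceptional blocks.
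\end{proof}

The next lemma describes the tail. The weight $t^{-5/2}$ makes linear growth cheap and curvature expensive. The interpolation nodes adapt those of \v Spalek~\cite{spalek}.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C$ such that, for $k\ge2$, $L>0$ and every polynomial $q$ of degree at most $k$,
\[
\max_{|t|\le L}|q''(t)|\le\frac C{\sqrt L}\int_L^{2Lk^2}|q(t)|\,t^{-5/2}\,dt .
\]
\end{lemma}
\begin{proof}
By scaling we may take $L=1$. Interpolate at the nodes $2,3$ and $1^2,2^2,\dots,k^2$. The Lagrange polynomial of the node $a=j^2$ is
\[
\frac{(t-2)(t-3)}{(a-2)(a-3)}\prod_{i\le k,\ i\ne j}\frac{1-t/i^2}{1-j^2/i^2}.
\]
Its numerator is bounded by an absolute constant on the complex disc $|t|\le2$. In the denominator, $|(a-2)(a-3)|\ge a^2/8$ and
\[
\prod_{i\le k,\ i\ne j}|1-j^2/i^2|=\frac{(k-j)!\,(k+j)!}{2\,(k!)^2}\ge\frac12 .
\]
So this polynomial is $O(a^{-2})$ on the disc. The Lagrange polynomials of $a=2,3$ are $O(1)$ there, because $\prod_{i\ge1}(1-a/i^2)$ converges to a nonzero limit. Cauchy's estimate gives
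\[
\max_{|t|\le1}|q''(t)|\le C\sum_aa^{-2}|q(a)| .
\]
Apply this to $q(\theta t)$ and integrate over $\theta\in[1,2]$. We get
\[
\max_{|t|\le1}|q''(t)|\le C\sum_aa^{-3}\int_a^{2a}|q(t)|\,dt .
\]
Each $t\ge1$ lies in at most $3\sqrt t$ of the intervals $[a,2a]$, and for each of these $a^{-3}\le8t^{-3}$.
\end{proof}

Finally, a bound on the loss gives the $L_1$ bounds required above. The bound on the scores of positives comes from the false negatives.

\begin{lemma}\label{lem:norm}
Let $g$ and $g_0$ have rank at most $D$. Suppose that $\Loss(g)\le\Loss_0$, and that $\Loss_u(g_0)\le\Loss_0$ for all $u$. For every $\eta\in(0,1)$ there is a matrix $g'$ of rank at most $3D$ with $\Loss(g')\le\Loss_0$ such that, for all $u$,
\[
\E_{p_u}[g'(u,\cdot)]_+\le\frac{\Loss_0}{c_\Phi\eta},\qquad
\E_{p_u^+}|g'(u,\cdot)|\le\frac{2\Loss_0}{c_\Phi\eta\,\tau^+}.
\]
Outside a set of users of probability at most $\eta$, it orders the items as $g$ does.
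\end{lemma}
\begin{proof}
Replace each row with $\Loss_u(g)>\Loss_0/\eta$ by the corresponding row of $g_0$. These rows have probability at most $\eta$. Then subtract from every row its $p_u^+$-mean. The rank is at most $2D+1$, and no user's loss has increased.

We have $\Phi\ge c_\Phi[b_1-a_1]_+$ and now $\E[a_1\mid u]=0$. Jensen's inequality gives the first bound. The second follows from $\E_{p_u^+}|g'|=2\E_{p_u^+}[g']_+$ and $p_u\ge\tau^+p_u^+$.
\end{proof}

\subsection{A Sufficient Dimension}
We prove Theorem~\ref{thm:main}(a). Put $\kappa=\gamma^{-1/2}$. Let $\mathcal N\subseteq[N]$ be the random set of unlabeled draws that are true negatives, and define
\[
\Psi(\mathcal N)=\lim_{t\to\infty}\Phi(0,-t1_{\mathcal N}),\qquad\Loss_\infty=\E\,\Psi(\mathcal N).
\]
Jensen's inequality, shift invariance and monotonicity give $\E[\Phi\mid u,\mathcal N]\ge\Psi(\mathcal N)$ for every $g$.

When $\mathcal N=[N]$ we can say more. Let $\bar a$ be the average of the coordinates of $a$. Symmetry and convexity give $\Phi(a,b)\ge\Phi(\bar a\mathbf 1,b)$. The right side is always at least $\Psi([N])$, and it is at least $\Phi(0)$ when $\min b\ge\max a$. Given $\mathcal N=[N]$, this event has probability at least $\mathrm{err}(g)^{MN}$, by Jensen's inequality applied to the positives, the negatives and the user in turn. Hence
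\begin{equation}\label{eq:cal}
\Loss(g)-\Loss_\infty\ge(\tau^-)^N\big(\Phi(0)-\Psi([N])\big)\,\mathrm{err}(g)^{MN}.
\end{equation}
Strict convexity gives $\Phi(0)>\Psi([N])$. So it suffices to come within a small constant of $\Loss_\infty$ with rank at most $D_\star^{\,C}$.

Let $\theta_u$ be the least value of $\langle e_u,e_i\rangle$ over the positives of $u$. For a small constant $\beta>0$, put
\[
f(u,i)=-\beta\,T_k\big(1+\theta_u-\langle e_u,e_i\rangle\big),
\]
where $T_k$ is the Chebyshev polynomial. Since $T_k(1+\gamma)\ge\frac12(1+\sqrt{2\gamma})^k$, some $k=O_\beta(\kappa)$ gives $|f|\le\beta$ on positives and $f\le-1/\beta$ on negatives. Thus
\[
\Loss(f)\le\E\,\Phi(0,-\beta^{-1}1_{\mathcal N})+O(\beta).
\]
The right side tends to $\Loss_\infty$ as $\beta\to0$, independently of the instance.

Suppose that $d\le\kappa$. Each row of $f$ is a polynomial of degree $k$ in $e_i$. So $f$ has rank at most $\binom{d+k}d\le(e(1+k/d))^d\le D_\star^{\,C}$.

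Suppose that $d>\kappa$, so that $D_\star\ge2^\kappa$. The argument of $T_k$ is the inner product of $(1+\theta_u,-e_u)$ and $(1,e_i)$, whose norms have product less than $4$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Using tensor powers, $f(u,i)$ is therefore an inner product of a user vector and an item vector whose norms have product at most $12^k$. A Gaussian projection to $D_0$ dimensions estimates each entry without bias and with variance at most $2\cdot144^k/D_0$. Take $D_0=\lceil2\cdot144^k/\beta^2\rceil\le D_\star^{\,C}$. Since $\Phi$ is Lipschitz, some projection has loss at most $\Loss(f)+O(\beta)$.

In both cases~\eqref{eq:cal} gives $\mathrm{err}(g)\le\epsilon$ for every $(D,\zeta)$-minimizer, once $\beta$ and $\zeta$ are small. \qed

\subsection{A Necessary Dimension}
We start from a planar example in the style of Long and Servedio~\cite{ls}. Put $\eta=\epsilon/3$. For $\delta\in[0,1)$, the \emph{core points} are
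\[
v^\pm=(1\pm\delta,0),\qquad v^1=(0,1),\qquad v^2=(0,2).
\]
Let $\pi^-$ be the point mass at $v^-$. Let $\pi^+$ give mass $1-\eta$ to $v^+$ and mass $\eta/2$ to each of $v^1,v^2$. Let $\mathbf v$ be a list of $M$ draws from $\pi^+$ and $N$ draws from $\tau^+\pi^++\tau^-\pi^-$, all independent. For an affine function $h$ on $\R^2$, put $J_\delta(h)=\E\,\Phi(h(\mathbf v))$.

\begin{lemma}\label{lem:core}
For all small $\delta>0$, $J_\delta$ has a minimizer $h$ with $h(v^+)<h(v^-)$.
\end{lemma}
\begin{proof}
By shift invariance assume $h(1,0)=0$, and use the coordinates $\theta_l=h(v^l)$. Then $h(v^\pm)=\mp\delta(2\theta_1-\theta_2)$.

With positive probability, the first positive draw and the first unlabeled draw are $v^+$ and $v^l$, in either order. So $J_0$ is strictly convex and coercive in $(\theta_1,\theta_2)$. It is also symmetric, so its unique minimizer has the form $(\theta,\theta)$. The partial derivatives of $\Phi$ sum to zero, and those in $b$ are positive. Hence
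\[
\frac d{dt}J_0(t,t)\Big|_{t=0}=-\tau^-\eta\sum_j\partial_{b_j}\Phi(0)<0,
\]
and $\theta>0$. The convex functions $J_\delta$ converge locally uniformly to $J_0$. Their minimizers therefore exist for small $\delta$ and tend to $(\theta,\theta)$, where $2\theta_1-\theta_2>0$.
\end{proof}

We now prove Theorem~\ref{thm:main}(b) and (c). Fix such $\delta$ and $h$, and put $J^*=J_\delta(h)$. Constants in $O(\cdot)$ depend only on $\Phi,\tau^+,\epsilon$. Let $L$ be a large constant, and let $C_L$ denote constants that may also depend on $L$.

\emph{The instance.} Let $n\ge20$ and $0<r\le r_0$, where $r_0$ is small in terms of $L$. Put
\begin{gather*}
k=\lceil2n/r\rceil,\qquad R=4Lk^2,\\
\bar D=r^{-n/40},\qquad s=\lceil3L\bar D\rceil .
\end{gather*}
Use $s$ communities and $m=2$. As cells take products of subsets of $\mathbb S^{n-1}$ of diameter at most $1/(LR)$. By the volume bound for nets, at most $(5LR)^{2n}$ cells are needed. We describe profiles by $v=Rz$.

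Let $p_u^-$ be the law of a home draw at $v^-$. Let $p_u^+$ be the mixture of:
\begin{itemize}
\item an item with a uniform away tag and a uniform $y$, with weight $R^{-2}$;
\item home draws at $(t,0)$ and at $(0,t)$ for $L\le t\le2Lk^2$, each with weight $t^{-5/2}dt$;
\item a home draw at $v\sim\pi^+$, with the remaining weight $1-O(L^{-3/2})$.
\end{itemize}
All these home profiles have $z\in[0,\frac12]^2$.

\emph{The margin.} A cap of chordal radius $r$ in $\mathbb S^{n-1}$ has measure at most $r^{n-1}$, by the Beta comparison used in Lemma~\ref{lem:harm}. Since $s\le r^{1-n}$, we can greedily choose unit vectors $c_1,\dots,c_s\in\R^n$ at pairwise distance at least $r$. Define
\[
G=z_1+2z_2-R^{-1}+10r^{-2}\big(1-\langle c_A,c_B\rangle\big).
\]
On away pairs $G\ge1$. On the positive home profiles $G\ge\delta/R$, and at $v^-$ we have $G=-\delta/R$. Passing to cell representatives changes $G$ by at most $6/(LR)\le\delta/(2R)$. So the supports of $p_u^+$ and $p_u^-$ are disjoint.

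Up to an additive constant, $G$ is the inner product of
\[
(x_1,\sqrt2x_2,\sqrt{10}\,c_A/r)\quad\text{and}\quad(y_1,\sqrt2y_2,-\sqrt{10}\,c_B/r).
\]
Both have squared norm $3+10r^{-2}\le13r^{-2}$. As $k\le3n/r$, the instance is separable in dimension $3n$ with margin at least
\begin{equation}\label{eq:margin}
\frac{\delta r^2}{13R}\ge\frac{\delta r^4}{468\,Ln^2}.
\end{equation}

\emph{A competitor.} Let $g_0$ be $h(Rz)$ evaluated at the representatives. Its rank is at most $2n+1$, and on every draw it differs from $h(v)$ by $O(1/L)$. Draws outside the core change the loss by
\[
O\Big(R^{-2}\cdot R+\int_L^\infty t\cdot t^{-5/2}dt\Big)=O(L^{-1/2}),
\]
because $\Phi$ is Lipschitz. Thus $\Loss_u(g_0)\le J^*+O(L^{-1/2})$ for every $u$.

\emph{Near-minimizers are affine in the mean.} Let $\zeta=L^{-1/2}$, let $3n\le D\le\bar D$, and take any $(D,\zeta)$-minimizer. Apply Lemma~\ref{lem:norm} with $\Loss_0=J^*+O(L^{-1/2})$, and call the result $g$. For every user,
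\begin{equation}\label{eq:l1}
\E_{p_u}[g]_+=O(1),\qquad\E_{p_u^+}|g|=O(1).
\end{equation}
Each away block carries weight at least $R^{-2}s^{-2}$ among the positives. So its $L_1$ norm is at most $H=O(s^2R^2)$. Since $\lambda\le r^{n/2-1}$ and $n\ge20$,
\[
L^3(3D)^3H\lambda\le C_Ln^4r^{3n/8-5}\le C_Ln^4r^{n/8}\le1,
\]
provided $r_0$ is small. Hence Lemma~\ref{lem:poly} applies with rank $3D$.

Let $\mu(v)$ be the mean score under $\tilde g$ of a home draw at $v$. It is within $1/L$ of $Q(v)=q(v/R)$. By~\eqref{eq:l1},
\[
\int_L^{2Lk^2}\big(|Q(t,0)|+|Q(0,t)|\big)\,t^{-5/2}dt=O(1).
\]
By Lemma~\ref{lem:tail}, the restrictions of $Q$ to the two axes have second derivative $O(L^{-1/2})$ on $[0,2]$. All four core points lie on these axes. Let $h_1$ be the first-order Taylor polynomial of $Q$ at the origin. Then
\begin{equation}\label{eq:aff}
\mu=h_1+O(L^{-1/2})\quad\text{at the core points.}
\end{equation}

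\emph{From means to rankings.} Take a random user and, independently, a list $\mathbf v$. Make a home draw at each entry of $\mathbf v$. Let $Y$ and $\tilde Y$ be the score vectors under $g$ and $\tilde g$. The core has weight $1-O(L^{-3/2})$ and $\Phi\ge0$, so $\E\Phi(Y)\le J^*+O(L^{-1/2})$.

Monotonicity and the Lipschitz property give
\[
\Phi(a,b)\le O\Big(1+\sum_i|a_i|+\sum_j[b_j]_+\Big).
\]
Condition on the user and on a given draw being erased. That coordinate of $\tilde Y$ is zero. The other draws are independent of this event, so by~\eqref{eq:l1} the conditional mean of $\Phi(\tilde Y)$ is $O(1)$. Each draw is erased with probability at most $3/L$. Therefore
\begin{equation}\label{eq:up}
\E\,\Phi(\tilde Y)\le J^*+O(L^{-1/2}).
\end{equation}

Consider the nonnegative remainder
\[
\Delta=\Phi(\tilde Y)-\Phi(h(\mathbf v))-\langle\nabla\Phi(h(\mathbf v)),\tilde Y-h(\mathbf v)\rangle .
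\]
The list is independent of the user, so $\E[\tilde Y\mid\mathbf v]=\mu(\mathbf v)$. Optimality of $h$ gives $\E\langle\nabla\Phi(h(\mathbf v)),(h_1-h)(\mathbf v)\rangle=0$. With~\eqref{eq:aff} and~\eqref{eq:up}, this yields $\E\Delta=O(L^{-1/2})$.

For each of the finitely many lists $\mathbf v$, $\Delta$ is a convex, shift-invariant function of $\tilde Y$ that vanishes only on the line $h(\mathbf v)+\R\mathbf 1$. So it is bounded below by a positive constant outside any fixed tube around that line. Suppose that the first positive draw is at $v^+$, the first unlabeled draw is at $v^-$, and the former scores at least as high under $\tilde g$. Then two coordinates of $\tilde Y-h(\mathbf v)$ differ by at least $h(v^-)-h(v^+)>0$, so $\Delta\ge\Omega(1)$.

Markov's inequality and the bound on erasures now give
\[
\Prob\big(g(u,i)\ge g(u,j)\big)=O(L^{-1/2})
\]
for home draws $i$ at $v^+$ and $j$ at $v^-$. The other positives have mass $\eta+O(L^{-3/2})$, and the rows replaced in Lemma~\ref{lem:norm} have mass at most $\eta$. So the original minimizer has AUC at most $2\eta+O(L^{-1/2})$. Fix $L$ so that this is at most $\epsilon$.

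\emph{Parameters.} Put $\kappa=\gamma^{-1/2}$ and $C_1=(468L/\delta)^{1/4}$. Choose a constant $\chi\in(0,1/3]$ with $C_1\chi^{1/2}\le r_0$ and $C_1\chi^{1/4}\le1$. Set
\[
n=\lfloor\min(d/3,\chi\kappa)\rfloor,\qquad r=C_1\sqrt{n/\kappa},\qquad d'=3n .
\]
For small $\gamma_0$ we have $n\ge20$. By~\eqref{eq:margin} the margin is at least $\gamma$. Also $r\le r_0$ and $r\le(n/\kappa)^{1/4}$, so
\[
\log\bar D\ge\frac n{160}\log\frac\kappa n .
\]
If $d/3\le\chi\kappa$, then $n\ge d/4$ and $\kappa/n\ge1+\kappa/d$. Otherwise $n\ge\chi\kappa/2$ and $\kappa/n\ge3$, while $\log D_\star\le\kappa$. In both cases $\log\bar D\ge c\log D_\star$, which proves (b).

For $d=60$ we have $n=20$ and $\bar D=r^{-1/2}$. Also
\[
\bar D\le|\mathcal I|\le s(5LR)^{40}\le C_L\bar D^{161}.
\]
As $\gamma\to0$ we have $\bar D\to\infty$, and (c) follows. \qed

\subsection{Uniform Negative Sampling}
We prove Theorem~\ref{thm:unif}. We can no longer choose the weights of the profiles, so the tail must come from the uniform measure itself. A squared inner product has density of order $t^{-1/2}$ near zero. Requiring five such squares to move together produces the density $t^{-5/2}$ of Lemma~\ref{lem:tail}.

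\emph{The core problem.} Let $\rho(t)=t^{-1/2}(1+t)^{-2}$ on $(0,\infty)$, and write $\rho$ also for the corresponding measure. Put $\eta=\epsilon/2$ and $S=[2,2+\delta]$, with $0<\delta\le1/2$ so small that
\begin{equation}\label{eq:S}
\rho(S)\le\epsilon\,\rho([3,4])/4 .
\end{equation}
For $4\le T\le\infty$ define
\[
J_T(\theta)=\int_S\int_0^T\ell\big(\theta(t'-t)\big)\rho(t')\rho(t)\,dt'dt .
\]
These functions are finite, differentiable, strictly convex and coercive. Since $\int t\rho=\int\rho=\pi/2$ and $t\ge2$ on $S$, we have $J_\infty'(0)<0$. So $J_\infty$ has a minimizer $\theta^*>0$, whose value we now denote by $J^*$. As $T\to\infty$, the minimizer $\theta_T$ of $J_T$ tends to $\theta^*$, and $J_T(\theta_T)\to J^*$.

We choose $L$ large, then the tag size $\nu$ large, and then the cells small. We write $o(1)$ for quantities that these choices make arbitrarily small. Constants in $O(\cdot)$ depend only on $\epsilon$. Put $\omega=1/L$ and $\omega_l=(1+l\omega)\omega$.

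\emph{The tube.} Use set tags, $m=5$, $n=\nu^2$ and $k=8n$. Define
\[
v_l=n^4z_l^2,\qquad t=v_1,\qquad w=(v_l-t-1)_{l=2}^5 .
\]
For fixed $x$ and uniform $y$, the density of $v$ on $(0,n^4)^5$ is
\[
\alpha^5\prod_{l=1}^5v_l^{-1/2}(1-v_l/n^4)^{(n-3)/2},\qquad\alpha=\Theta(n^{-3/2}).
\]
The map $v\mapsto(t,w)$ has Jacobian $1$. On $\{|w|\le\omega_3\}$ the density is at most $(1+o(1))\alpha^5\rho(t)$. If also $t\le t_{\max}:=2L(20n)^2$, it is at least $(1-o(1))\alpha^5\rho(t)$. Put $V=\alpha^5\,\mathrm{vol}\{w:|w|\le\omega\}$.

\emph{The preferences.} The cubic
\[
\phi(t)=(t-2+\omega)(t-2-\delta-\omega)(t-L+1)
\]
is positive exactly on $S^+\cup(L-1,\infty)$, where $S^+=(2-\omega,2+\delta+\omega)$. Choose $c_0>0$ with $\phi(t)\ge2c_0(1+t)^3$ on $S\cup[L,\infty)$, and put
\[
G=\phi(t)/c_0-(1+t)^3(|w|/\omega)^{2j_1}.
\]
The ratio $\phi(t)/(1+t)^3$ is bounded for $t\ge0$. So for a large integer $j_1$ that does not depend on $n$,
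\begin{align*}
t\in S\cup[L,\infty),\ |w|\le\omega\ &\Longrightarrow\ G\ge1,\\
G>0\ &\Longrightarrow\ \phi(t)>0,\ |w|\le\omega_1 .
\end{align*}
Put $F=G+(1+\max|G|)\,|A\cap B|$, with the maximum taken over $X\times X$. Then $F=G$ on home pairs and $F\ge1$ on away pairs.

For uniform $(B,y)$, the law of $F$ does not depend on $(A,x)$. By continuity it gives positive mass to $(\frac13,\frac23)$. A sphere has partitions into cells of equal measure and arbitrarily small diameter~\cite{fs}. Take products of such cells, fine enough that some integer $K$ satisfies
\[
\Prob(F\ge\tfrac23)\le K/|\mathcal I|\le\Prob(F>\tfrac13).
\]
Let $g^*$ be $F$ at the representatives, with the item embeddings perturbed slightly to remove ties. For fine cells, $|g^*-F|<\frac16$ everywhere. Declare the top $K$ items of each user under $g^*$ to be that user's positives. This is a uniform instance, and $g^*$ ranks it perfectly.

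In each row, at most $K$ items have $g^*\ge\frac56$, and at least $K$ have $g^*>\frac16$. Hence
\begin{equation}\label{eq:sand}
F\ge1\ \Longrightarrow\ \text{positive}\ \Longrightarrow\ F>0 .
\end{equation}
A uniform item is away with probability at most $\nu^2/Z$. We take $Z$ to be a large power of $n$, with an exponent depending on $L$. Then~\eqref{eq:sand} gives
\begin{equation}\label{eq:tau}
\tau^+=(1+o(1))\,V\rho(S).
\end{equation}

\emph{A competitor.} Put
\[
g_0=\theta^*t-(1+t)(|w|/\omega_2)^{2j_2}.
\]
For a large integer $j_2$ that does not depend on $n$, the subtracted term is at most $\omega(1+t)$ when $|w|\le\omega_1$. Also
\begin{equation}\label{eq:off}
\int_{v>0,\ |w|>\omega_3}e^{g_0}\prod_lv_l^{-1/2}\,dv\le\omega\,\mathrm{vol}\{|w|\le\omega\}.
\end{equation}
This follows from dominated convergence as $j_2\to\infty$, since eventually $g_0\le-t-|w|^2$ on the domain. Note that $g_0\ge0$ on home positives.

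For independent uniform items $i$ and $j$,
\[
\tau^+\Loss_u(g_0)=\E\big[1\{i\text{ positive}\}\,\ell(g_0(u,j)-g_0(u,i))\big].
\]
Write $(t,w)$ and $(t',w')$ for the coordinates of the two draws. There are four cases.
\begin{itemize}
\item $i$ is home, $t\in S^+$ and $|w'|\le\omega_3$. The argument of $\ell$ is at most $\theta^*(t'-t)+4\omega$, so this contributes at most $(J^*+o(1))V^2$.
\item $i$ is home, $t>L-1$ and $|w'|\le\omega_3$. The argument is at most $\theta^*t'$, so this contributes $O(L^{-3/2}V^2)$.
\item $i$ is home and $|w'|>\omega_3$. By $\ell(x)\le e^x$ and~\eqref{eq:off}, this contributes at most $\tau^+\omega V$.
\item $i$ is away. This contributes at most $(\nu^2/Z)(1+2\max|g_0|)$. Both $1/V$ and $\max|g_0|$ are polynomially bounded in $n$, so a suitable exponent in $Z$ makes it $o(V^2)$.
\end{itemize}
For fine cells, evaluating $g_0$ at representatives adds $o(V^2)$. So every user has $\Loss_u(g_0)\le(J^*+o(1))V^2/\tau^+$.

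The functions $G$ and $g_0$ are polynomials of bounded degree in $y\in\R^{5n}$, and the matrix $|A\cap B|$ has rank at most $Z$. Hence $g^*$ and $g_0$ have rank at most $n^{C_L}$.

\emph{Near-minimizers are affine in the mean.} Let $\zeta=1/L$, let $n^{C_L}\le D\le2^\nu$, and take any $(D,\zeta\tau^+)$-minimizer. Apply Lemma~\ref{lem:norm} with
\[
\Loss_0=(J^*+o(1))V^2/\tau^+=O(V),
\]
and call the result $g$. Every user has $\E_{p_u}[g]_+=O(V)$ and $\E_{p_u^+}|g|=O(1)$.

Away blocks are entirely positive, and each pair of tags has probability at least $Z^{-2\nu}$. So we may take $H=O(Z^{2\nu})$. Since $\lambda=2^{2-\nu^2}$ and $s=\binom{2\nu}\nu$, Lemma~\ref{lem:poly} applies with rank $3D$ once $\nu$ is large.

For $0<t\le t_{\max}$, a \emph{tube draw at $t$} is a home draw in which $w$ is uniform on $\{|w|\le\omega\}$ and the signs of the $z_l$ are uniform. Its profile lies in $[-\frac12,\frac12]^5$. For each user, the law of a uniform item dominates the measure
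\begin{equation}\label{eq:dom}
(1-o(1))\,V\int_0^{t_{\max}}(\text{law of a tube draw at }t)\,\rho(t)\,dt .
\end{equation}
By~\eqref{eq:sand}, tube draws at $t\in S\cup[L,t_{\max}]$ are positive. Write $\E_{u,t}$ for the mean over a tube draw at $t$ for user $u$. Then for every $u$,
\begin{equation}\label{eq:l1b}
\int_{S\cup[L,t_{\max}]}\!\E_{u,t}|g|\,d\rho+\int_0^{t_{\max}}\!\E_{u,t}[g]_+\,d\rho=O(1).
\end{equation}

Put $\mu(t)=\E_u\E_{u,t}\tilde g$. Averaging $q$ over the signs leaves a polynomial in $v$ of total degree at most $5k/2=20n$. Averaging over $w$ then leaves a polynomial $Q(t)$ of degree at most $20n$, with $|\mu-Q|\le1/L$. We have $\rho(t)\ge t^{-5/2}/4$ for $t\ge1$. So~\eqref{eq:l1b} and Lemma~\ref{lem:tail} give $|Q''|=O(L^{-1/2})$ on $[0,L]$. With $T=\sqrt L$ and $h_1(t)=Q(0)+Q'(0)t$, we obtain
\begin{equation}\label{eq:affb}
\int_0^T|\mu-h_1|\,d\rho=O(L^{-1/4}).
\end{equation}

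\emph{From means to rankings.} Let $Y,Y'$ be the scores under $g$ of independent tube draws at $t,t'$ for one random user. Let $\tilde Y,\tilde Y'$ be their scores under $\tilde g$. By~\eqref{eq:dom},
\[
\int_S\int_0^T\E\,\ell(Y'-Y)\,d\rho(t')\,d\rho(t)\le J^*+o(1).
\]
If the first draw is erased, then $\ell(\tilde Y'-\tilde Y)\le1+[Y']_+$. If only the second is erased, then $\ell(\tilde Y'-\tilde Y)\le1+|Y|$. By conditional independence and~\eqref{eq:l1b}, these cases add $O(1/L)$. So the same bound holds for $\tilde Y'-\tilde Y$.

Expand $\ell(\tilde Y'-\tilde Y)$ to first order at $\theta_T(t'-t)$, take expectations and integrate. The constant term gives $J_T(\theta_T)=J^*+o(1)$. The linear term gives $O(L^{-1/4})$, by~\eqref{eq:affb}, $J_T'(\theta_T)=0$ and $0\le\ell'\le1$. Hence the nonnegative remainder integrates to $o(1)$.

For $t\in S$ and $t'\in[3,4]$, the expansion point lies in $[\theta^*/4,3\theta^*]$. There the remainder is $\Omega(1)$ whenever $\tilde Y'\le\tilde Y$. Let $i$ and $j$ be tube draws with $t$ and $t'$ drawn from $\rho$ normalized on $S$ and on $[3,4]$, respectively. We conclude that
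\[
\Prob\big(g(u,j)\le g(u,i)\big)=o(1).
\]
So with probability $1-o(1)$ over $(u,i)$, the item $j$ strictly outranks $i$ with probability at least $1/2$. By~\eqref{eq:dom}, \eqref{eq:S} and~\eqref{eq:tau}, the number of items that outrank such an $i$ is at least
\[
(\tfrac12-o(1))\,V\rho([3,4])\,|\mathcal I|>K/\epsilon .
\]
By~\eqref{eq:dom} and~\eqref{eq:tau}, the law of $i$ is within $o(1)$ of $p_u^+$ in total variation. Counting the rows replaced in Lemma~\ref{lem:norm}, the original minimizer has Recall@$\lfloor K/\epsilon\rfloor$ at most $\eta+o(1)$.

Fix $L$ so that this is at most $\epsilon$ for all large $\nu$. Given a large $d$, take the largest $\nu$ with $\nu^{2C_L}\le d$. Then $2^\nu\ge\exp(d^{\,c})$ and $\tau^+=O(n^{-15/2})\le d^{-c}$ for some $c>0$. \qed

\section{Related Work}
\subsection{Collaborative Filtering}
DPL~\cite{dpl} belongs to a family of corrections that rewrite an expectation over negatives using positives and unlabeled data. Earlier members treat AUC optimization~\cite{sakai} and contrastive learning~\cite{dcl}, and a recent one treats the softmax recommendation loss~\cite{cw}. These works show how to recover a supervised objective. We are not aware of an earlier lower bound on the embedding dimension that is needed to do without the correction. Subtraction is not the only remedy. Symmetric nonconvex losses also tolerate this contamination in AUC optimization~\cite{sym}, so convexity is essential to our lower bounds.

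Weller et al.~\cite{limit} and Bangachev et al.~\cite{bbkp} study the dimension needed to represent a relevance pattern. In our instances that dimension is small, and the obstacle comes from the training loss.

\subsection{Convex Losses and Rank Lower Bounds}
Long and Servedio~\cite{ls} show that random label noise defeats convex potential minimization over a fixed planar linear class. The closest work to ours is that of Daniely, Linial and Shalev-Shwartz~\cite{dls}. They show that convex surrogates need $\exp(\gamma^{-\Omega(1)})$ features to learn halfspaces with a good approximation ratio under adversarial noise. Their proof reduces to univariate polynomials and uses an auxiliary distribution to control norms. We follow that outline. In their setting the feature map is fixed before the distribution, and the hard distribution assigns both labels to the same points. Here the embeddings are chosen after the instance, the preferences are separable, and the only corruption is random false negatives. Our bound is also tight jointly in $d$ and $\gamma$.

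Bun and Juvekar~\cite{bj} show that an intersection of two halfspaces in dimension $d$ can have sign-rank $2^{\Omega(d)}$. Scores that are nearly constant on positives and far lower on negatives can be added to represent an intersection. Their theorem therefore gives a $2^{\Omega(d)}$ rank bound for scores that have this shape on every entry. That bound does not address average losses or the rankings of their minimizers. Ours does, and through Lemma~\ref{lem:block} it also grows without limit at fixed $d$.

The Chebyshev construction and random projection in our upper bound are standard tools for halfspaces with a margin~\cite{ks}. The groups in the set tag system are the extremal families of Bollob\'as~\cite{boll}.

\section{Conclusion}
We have quantified what debiasing gains in pairwise learning from PU implicit feedback. DPL ranks correctly in the dimension of the true preferences. Admissible convex losses, including BPR and InfoNCE, need dimension $(1+1/(d\sqrt\gamma))^{\Theta(d)}$ in the worst case. For BPR, an exponential gap remains under uniform sampling with a vanishing false negative rate.

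The results concern population objectives and worst-case instances. The constants in Theorem~\ref{thm:main} depend on the loss, including the number of negatives, and the list length $K$ in Theorem~\ref{thm:unif} grows with $d$. Models trained with norm constraints or penalties are covered only when their unpenalized loss is nearly optimal. It remains open to find the exact growth rate under uniform sampling and the best power of $|\mathcal I|$ at fixed $d$.

\end{document}
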